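# An Implicit Function Theorem for Distributional Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional Deep Equilibrium Models (DDEQs) are implicit networks whose output is a probability measure left fixed by a layer $F$. Their backward pass rests on an implicit gradient formula, proved under the assumption that the fixed point already depends differentiably on the weights. In this work, we remove that assumption for layers that move each particle by a $C^1$ map depending on the whole measure, such as self-attention. If $\mathrm{Id}-D_\mu F$ is invertible on the Wasserstein tangent space at one fixed point, then this fixed point lies on a $C^1$ branch of fixed points, and the formula holds. We need no contraction, density or compact support, and our bounds do not involve the number of particles. Counterexamples show that neither injectivity nor surjectivity suffices alone, and that the theorem fails for layers that split mass.

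## 1 INTRODUCTION

Deep Equilibrium Models (DEQs) (Bai et al., 2019) replace a stack of layers by a fixed point of a single layer. They can be trained because of the implicit function theorem: a nondegenerate fixed point moves smoothly with the weights, and its derivative solves a linear equation.

Geuter et al. (2025) introduced DDEQs, in which the latent state is a probability measure, for instance a point cloud. Their main result, Theorem 3, expresses the gradient of the loss through $(\mathrm{Id}-D_\mu F)^{-1}D_\theta F$. It assumes that $F$ is differentiable, that $\mathrm{Id}-D_\mu F$ is injective, and that the fixed point is differentiable in $\theta$. The first assumption is verified only for plain pushforwards, which excludes self-attention. The last is what an implicit function theorem should conclude.

The classical theorem does not close this gap. The Wasserstein space has no charts, and the dimension of its tangent spaces jumps between arbitrarily close measures. The differential $D_\mu F$ also loses information, since it averages over particles with the same image and then projects onto gradient fields. In fact, the implicit function theorem is false for general differentiable maps on this space (Section 4.2).

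In this paper, we prove it for the maps computed by smooth attention networks. The main step is a rigidity result: invertibility of $\mathrm{Id}-D_\mu F$ forces the layer to rearrange the mass of the fixed point bijectively, and it controls the linearized equation particle by particle. We also show that every solver that is Lipschitz at the current weights returns the same gradient. For invertible pushforward layers, we characterize exactly when fixed points persist with a linear bound.

## 2 RELATED WORK

**Deep Equilibrium Models.** Existence of equilibria is usually obtained from contraction or monotonicity (Winston and Kolter, 2020; El Ghaoui et al., 2021). Recent work on fixed point attention applies the Euclidean implicit function theorem to a fixed number of ordered tokens (Mathur et al., 2026). Marion et al. (2024) differentiate through sampling procedures, including those with explicit Gibbs equilibria. The closest result to ours is that of Geuter et al. (2025).

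**Calculus on Wasserstein Space.** Lessel and Schick (2020) define differentiable maps between Wasserstein spaces. Kloeckner (2013) computes the derivative of the pushforward by an expanding circle map at its smooth invariant measure, and Finamore et al. (2026) extend this to covering maps of closed manifolds. They use the derivative to construct nearly invariant measures, whereas we construct exact fixed points. In the implicit function theorem of Bensoussan et al. (2023), the measure is a parameter and the unknown is finite-dimensional. Smoothness of attention in its measure argument is well studied (Castin et al., 2024; Barboni et al., 2026; Gibson and Reisinger, 2026).

**Hyperbolic Dynamics.** Sélley and Tanzi (2021) and Galatolo (2022) prove differentiable dependence of invariant densities for weakly coupled mean-field systems, such as coupled expanding maps. We use different tools, adapted from the theory of structural stability.

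Mather (1968) characterized Anosov diffeomorphisms by invertibility of the linearized conjugacy equation, using fields localized along orbits. Solving that equation in a function space goes back to Moser (1969), Robbin (1971) and de la Llave et al. (1986), and Mañé (1977) studied its surjectivity. The corresponding operator on divergence-free fields is analyzed by de la Llave (1993) and Chicone et al. (1995). For invertible dynamics and the full space of fields, its spectral projections are known to act pointwise (Chicone and Latushkin, 1999). Our hypothesis concerns only gradient fields in $L^2$ of an arbitrary measure. It allows a mean-field term of any size and does not assume that the dynamics is invertible.

## 3 IMPLICIT DIFFERENTIATION OF DDEQs

**Notation.** Let $\mathcal P_2$ be the probability measures on $\mathbb R^p$ with finite second moment, and $W_q$ the Wasserstein distances. We write $L^q(\mu)$ for spaces of vector fields, $\|\cdot\|_q$ for their norms, and $\langle\cdot,\cdot\rangle_\mu$ for the inner product of $L^2(\mu)$. The tangent space $\mathcal T_\mu$ is the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\mu)$. Weights range over an open convex set $\Theta\subset\mathbb R^w$. All proofs are in Appendix B.

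### 3.1 Regular Layers

We fix the input of the DDEQ and omit it from the notation. As in Furuya et al. (2024), a layer has the form
$$F_\theta(\mu)=f(\theta,\cdot,\mu)_\#\mu ,\qquad f:\Theta\times\mathbb R^p\times\mathcal P_2\to\mathbb R^p .$$
We call it a *pushforward layer* if $f$ does not depend on $\mu$.

**Definition 1 (Regular Layer).** The map $f$ is *regular*, with bound $a\ge1$ and nondecreasing modulus $\omega$, if there are matrices $A(\theta,z,\mu)$, $B(\theta,z,z',\mu)$, $C(\theta,z,\mu)$ with the following properties.

1. For all vectors $e,x$ and all square-integrable random vectors $Z\sim\mu$ and $V$,
$$\tfrac{d}{dt}\big|_{t=0}f\big(\theta+te,z+tx,\mathrm{Law}(Z+tV)\big)=Ax+\mathbb E[B(\theta,z,Z,\mu)V]+Ce .$$
2. $A,B,C$ have operator norm at most $a$. They have modulus of continuity $\omega$ with respect to the sum of the distances between their arguments, using $W_2$ for measures.
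3. Each row of $B$ is a gradient in $z'$.

Thus $B$ is the Lions derivative of $f$ (Carmona and Delarue, 2018). Put $T=f(\theta,\cdot,\mu)$, and let $\Pi_T:L^2(\mu)\to\mathcal T_{T_\#\mu}$ be the adjoint of the isometry $u\mapsto u\circ T$. Suppressing $(\theta,\mu)$ in $A,B,C$, define
$$D_\mu F\,v=\Pi_T\Big(Av+\int B(\cdot,z')v(z')\,d\mu(z')\Big),\qquad D_\theta F\,e=\Pi_T(Ce).\tag{1}$$

**Proposition 2.** *A regular layer is differentiable in the sense of Lessel and Schick (2020), jointly in $(\theta,\mu)$, with differentials (1).*

Write $J(\theta,\mu)=\ell(h_\theta(\mu),y)$ for the loss composed with the prediction head. We call $J$ *differentiable* at $(\theta,\mu)$ if there are $\partial_\theta J$ and $\nabla_WJ\in\mathcal T_\mu$ such that, for $Z\sim\mu$,
$$J\big(\theta+e,\mathrm{Law}(Z+V)\big)=J(\theta,\mu)+\partial_\theta J\,e+\mathbb E\langle\nabla_WJ(Z),V\rangle+o\big(|e|+(\mathbb E|V|^2)^{1/2}\big).$$

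### 3.2 Inner Problem

From now on, $f$ is regular, $\mu\in\mathcal P_2$ is a fixed point of $F_{\theta_0}$, and $T=f(\theta_0,\cdot,\mu)$. Derivatives are taken at $(\theta_0,\mu)$ unless stated otherwise. A *$C^1$ branch* is a $C^1$ map $\theta\mapsto v_\theta\in L^\infty(\mu)$, defined near $\theta_0$, such that $v_{\theta_0}=0$ and $\mu_\theta=(\mathrm{Id}+v_\theta)_\#\mu$ is a fixed point of $F_\theta$.

**Theorem 3.** *Suppose that $\mathrm{Id}-D_\mu F$ is invertible on $\mathcal T_\mu$, with inverse of norm $\kappa$. There are $\Lambda=\Lambda(a,\kappa)$ and $r=r(a,\omega,\kappa)>0$ such that a $C^1$ branch exists on $\{\theta\in\Theta:|\theta-\theta_0|<r\}$ and satisfies*
$$\|v_\theta-v_{\theta'}\|_\infty\le 2a\Lambda|\theta-\theta'| .$$
*The map $\theta\mapsto\mu_\theta$ is differentiable in the sense of Lessel and Schick. For every differentiable $J$, the function $\theta\mapsto J(\theta,\mu_\theta)$ is differentiable, and its derivative at $\theta_0$ is*
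$$e\mapsto\partial_\theta J\,e+\big\langle\nabla_WJ,\ (\mathrm{Id}-D_\mu F)^{-1}D_\theta F\,e\big\rangle_\mu .\tag{2}$$

Formula (2) is that of Geuter et al. (2025), with $\ell$ and $h$ combined into $J$. Explicit constants are given in Appendix B.6. The proof rests on the following rigidity statement. We say that $T$ is *invertible mod $\mu$* if some $\mu$-preserving Borel map $T^{-1}$ is a two-sided inverse almost everywhere.

**Proposition 4.** *Under the hypothesis of Theorem 3:*

1. *$T$ is invertible mod $\mu$.*
2. *The operator $v\mapsto v-\big(Av+\int B(\cdot,z')v(z')\,d\mu(z')\big)\circ T^{-1}$ is invertible on $L^2(\mu)$ and on $L^\infty(\mu)$, with bounds depending only on $a$ and $\kappa$.*
3. *If $\mu$ has no atoms, it satisfies no Poincaré inequality.*

The last item limits the scope of Theorem 3. At a Gaussian fixed point with nonzero covariance, for example, $\mathrm{Id}-D_\mu F$ never has a bounded inverse. Theorems 6 and 7 below do not require one.

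For point clouds, the injectivity assumption of Geuter et al. already suffices, and the constants are polynomial.

**Corollary 5.** *Let $\mu$ have finite support, let $\omega(t)=bt$ with $b>0$, and let $\mathrm{Id}-D_\mu F$ be injective. Then Theorem 3 holds with*
$$\Lambda=2\kappa(1+2a\kappa)^{3/2},\qquad r=\frac1{128\,ab\,\kappa^2(1+2a\kappa)^3}.$$
*At every point $(\theta,\mu_\theta)$ of the branch, $\|(\mathrm{Id}-D_\mu F)^{-1}\|\le2\kappa$ and (2) holds.*

These bounds depend on the point cloud only through $\kappa$. A direct application of the Euclidean theorem to $N$ particles does not give this. In the normalized Euclidean norm, moving one particle by a unit distance costs $N^{-1/2}$, so the Jacobian typically has Lipschitz constant of order $\sqrt N$.

### 3.3 Outer Problem

Fixed points need not be locally unique, and a solver need not follow our branch. The next result shows when this does not matter.

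**Theorem 6.** *Let $\mathrm{Id}-D_\mu F$ be injective, and let $J$ be differentiable at $(\theta_0,\mu)$. Let $\nu_\theta\in\mathcal P_2$ be defined near $\theta_0$, with $\nu_{\theta_0}=\mu$,*
$$W_2(\nu_\theta,\mu)=O(|\theta-\theta_0|),\qquad W_1\big(\nu_\theta,F_\theta(\nu_\theta)\big)=o(|\theta-\theta_0|).$$
*Then $D_\theta F$ takes values in the range of $\mathrm{Id}-D_\mu F$, and $\theta\mapsto J(\theta,\nu_\theta)$ is differentiable at $\theta_0$ with derivative (2).*

The solver may thus be inexact, and it may be discontinuous away from $\theta_0$.

### 3.4 Pushforward Layers

For invertible pushforward layers, injectivity can be dropped from Theorem 3, and the remaining condition is necessary.

**Theorem 7.** *Let $f$ be a pushforward layer, and let $T$ be invertible mod $\mu$. The following are equivalent.*

*(a) $\mathrm{Id}-D_\mu F$ is surjective.*

*(b) There is $c$ such that every regular pushforward layer $\tilde f$ with $\tilde f(\theta_0,\cdot)=T$ has a $C^1$ branch with $\|\partial_\theta v_{\theta_0}e\|_2\le c\|\partial_\theta\tilde f(\theta_0,\cdot)e\|_2$ for all $e$.*

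*(c) There is $c$ such that, for every $g\in C_c^\infty(\mathbb R^p;\mathbb R^p)$, the maps $T+tg$ with small $t>0$ have invariant measures $\nu_t$ with $\limsup_{t\downarrow0}W_2(\nu_t,\mu)/t\le c\|g\|_2$.*

### 3.5 Architecture

A *smooth block* is a map $\phi\big(\theta,z,\int k(\theta,z,z')\,d\mu(z')\big)$, where $k$ is smooth with values in an open convex set $O$, and $\phi$ is smooth for all $\theta,z$ and third argument in $O$. Softmax self-attention corresponds to
$$k=e^{\langle W_Qz,W_Kz'\rangle}(W_Vz',1),\qquad O=\mathbb R^p\times(0,\infty),$$
with $\phi$ a quotient. Other examples are cross-attention to a fixed input cloud, mean pooling, feedforward networks with smooth activations, and layer normalization with a positive stabilizer. Blocks are composed by
$$(g_2\diamond g_1)(\theta,z,\mu)=g_2\big(\theta,g_1(\theta,z,\mu),g_1(\theta,\cdot,\mu)_\#\mu\big).$$

**Proposition 8.** *Fix $R>0$ and a finite composition of smooth blocks. There is a regular map with linear modulus that agrees with it whenever $|\theta|,|z|\le R$ and $\mu$ is supported in the ball of radius $R$.*

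A branch moves all particles by a uniformly small amount. Theorem 3 therefore applies to such networks at compactly supported fixed points, without altering the network.

## 4 EXAMPLES

Below, $\mathfrak c$ is the middle-thirds Cantor measure and $Uu=u\circ T$. We use the fact from Appendix A.2 that, when $B=0$, the adjoint of $D_\mu F$ is $Mu=(DT)^\top Uu$.

### 4.1 Fixed Points Without Contraction

**A horseshoe.** Let $T$ be smooth and compactly supported. Suppose it equals $(3x,y/3)$ near $[0,\frac13]\times[0,1]$ and $(3x-2,(y+2)/3)$ near $[\frac23,1]\times[0,1]$. It preserves $\mu=\mathfrak c\otimes\mathfrak c$, and $U$ is unitary. Locally constant fields on the support are gradients, so $\mathcal T_\mu=L^2(\mu)$. Since $M=\mathrm{diag}(3U,U/3)$, we have $\kappa\le3/2$, although $\|D_\mu F\|=3$. Theorem 3 applies to every regular layer with $f(\theta_0,z,\nu)=T(z)$, including perturbations of $T$ by attention.

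**A torus.** Let $\mu$ be uniform on the product of two unit circles in $\mathbb R^4$. Near this torus, let $T$ be the nearest point projection followed by the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and cut $T$ off smoothly. In an orthonormal moving frame, $M=\mathrm{diag}(\lambda U,\lambda^{-1}U,0,0)$ with $\lambda=(3+\sqrt5)/2$. Hence $\mathrm{Id}-D_\mu F$ is surjective. It is not injective, by Proposition 4(3). The theorem of Geuter et al. does not apply, but Theorem 7 provides branches.

### 4.2 Sharpness of the Assumptions

Here $\Theta=(-1,1)$ and $\theta_0=0$.

**Injectivity does not suffice.** Let $g(z)=\varepsilon e^{-1/z^2}\sin(\pi/z)$, with $0<\varepsilon\le1$ so small that $|g'|\le\frac12$. Put
$$f(\theta,z)=z+g(z)+\theta^2,\qquad\mu=\sum_{n\ge1}\frac{\delta_{1/n}}{n(n+1)}.$$
The operator $\mathrm{Id}-D_\mu F$ multiplies by $-g'(1/n)\neq0$ at the $n$-th atom, and $D_\theta F=0$. So the expression (2) is well defined.

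Since $f(\theta,\cdot)$ is increasing, an invariant measure $\nu$ is carried by its fixed points. For $\theta\ne0$, these satisfy $|z|\ge d:=(\log\theta^{-2})^{-1/2}$. When $d\le1$ we have $\mu([0,d/2])\ge d/3$, so $W_2^2(\nu,\mu)\ge d^3/12$. No selection of fixed points through $\mu$ is even Hölder continuous.

**Surjectivity does not suffice.** Choose $\tau,\alpha,\chi\in C_c^\infty(\mathbb R)$ such that $(\tau,\alpha)=(3x,0)$ near $[0,\frac13]$, $(\tau,\alpha)=(3x-2,2)$ near $[\frac23,1]$, and $\chi(y)=y$ on $[-1,1]$. Put
$$f(\theta,x,y)=\big(\tau(x),\alpha(x)\chi(y)+\theta\big),\qquad\mu=\mathfrak c\otimes\delta_0 .$$
Under $\mathfrak c$, the variables $\alpha$ and $\tau$ are independent. Hence $\|Mu\|_2^2=9\|u_1\|_2^2+2\|u_2\|_2^2$, so $\mathrm{Id}-M$ is bounded below and $\mathrm{Id}-D_\mu F$ is surjective.

For each $n$, there is an open set of $\mu$-measure $2^{-n-1}$ on which $\alpha(x)=0$ and $\alpha(\tau^jx)=2$ for $1\le j\le n$. For small $\theta$, its points reach $y=(2^{n+1}-1)\theta$ after $n+1$ steps. Any fixed points $\nu_\theta\to\mu$ therefore satisfy
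$$\liminf_{\theta\to0}\theta^{-2}W_2^2(\nu_\theta,\mu)\ge\liminf_{\theta\to0}\theta^{-2}\!\int y^2d\nu_\theta\ge2^{n-1}$$
for every $n$. No selection is Lipschitz at $0$. In particular, Theorem 7 needs the invertibility of $T$.

**The layer must not split mass.** On $\mathbb R$, let $F_\theta(\nu)=\frac12(2z+\theta)_\#\nu+\frac12(-2z+\theta)_\#\nu$, a mixture of smooth pushforwards. At $(0,\delta_0)$ we have $D_\mu F=0$, because $\frac12[\varphi(2tv)+\varphi(-2tv)]$ has derivative zero at $t=0$. However, the second moment transforms as $m_2\mapsto4m_2+\theta^2$. There is no fixed point in $\mathcal P_2$ for $\theta\ne0$.

**The solver needs some regularity.** Let $f=T\in C_c^\infty(\mathbb R)$ equal $\pm1$ near $\pm1$, and let $\mu=\frac12(\delta_{-1}+\delta_1)$. Then $D_\mu F=0$ and $D_\theta F=0$. The fixed points $\nu_\theta=\mu+\theta(\delta_1-\delta_{-1})$, $|\theta|\le\frac12$, satisfy $W_2(\nu_\theta,\mu)=2|\theta|^{1/2}$. Their mean has derivative $2$, whereas (2) gives $0$.

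## 5 CONCLUSION

We proved an implicit function theorem for DDEQs from one first-order condition at one fixed point. It covers self-attention, and its bounds depend on the measure only through the norm of the inverse Jacobian. The result is local and needs $C^1$ layers, so ReLU networks must be smoothed. It does not assert that a particular forward solver, such as an MMD flow, meets the conditions of Theorem 6. Proving this, and extending Theorem 7 to attention layers, are natural next steps.

# Supplementary Materials

## A BACKGROUND

Section A.1 collects facts about tangent spaces, and Section A.2 introduces the operators used in the proofs. Spaces and operators are complexified when needed.

### A.1 Tangent Spaces

An absolutely continuous curve $\mu_t$ in $\mathcal P_2$ has a velocity $v_t\in\mathcal T_{\mu_t}$. For almost every $t$, it is characterized by $\frac d{dt}\int\varphi\,d\mu_t=\langle\nabla\varphi,v_t\rangle_{\mu_t}$ for all $\varphi\in C_c^\infty$. Also for almost every $t$,
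$$W_2\big(\mu_{t+s},(\mathrm{Id}+sv_t)_\#\mu_t\big)=o(|s|)\tag{3}$$
(Ambrosio et al., 2008, Theorem 8.3.1 and Propositions 8.4.5–8.4.6). A map is differentiable in the sense of Lessel and Schick if it preserves absolute continuity of curves and transforms their velocities, at almost every time, by a family of bounded linear maps between tangent spaces.

Split $L^2(\mu)=L^2_{\rm at}\oplus L^2_{\rm c}$ into fields carried by the atoms of $\mu$ and fields vanishing on them.

**Lemma A.1.**

1. *$\mathcal T_\mu$ contains $\nabla\varphi$ whenever $\varphi\in C^1$ and $|\nabla\varphi(z)|=O(1+|z|)$.*
2. *$\mathcal T_\mu=L^2_{\rm at}\oplus H$, where $H=\mathcal T_\mu\cap L^2_{\rm c}$.*
3. *For Borel $E$ and $\xi\in\mathbb R^p$, the distance from $1_E(z)e^{it\langle\xi,z\rangle}\xi$ to $\mathcal T_\mu$ tends to $0$ as $t\to\infty$.*

*Proof.* Let $\chi\in C_c^\infty$ equal $1$ near $0$. For (1), the gradients of $\chi(z/R)\varphi(z)$ converge to $\nabla\varphi$ in $L^2(\mu)$ by dominated convergence, and these functions can be mollified.

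For (2), the gradients of $\langle\xi,z-z_0\rangle\chi((z-z_0)/\delta)$ are uniformly bounded and converge pointwise to $1_{\{z_0\}}\xi$ as $\delta\to0$. Hence $L^2_{\rm at}\subset\mathcal T_\mu$.

For (3), approximate $1_E$ in mean square by $\eta\in C_c^\infty$. The gradient of $(it)^{-1}\eta e^{it\langle\xi,z\rangle}$ is $\eta e^{it\langle\xi,z\rangle}\xi+O(1/t)$, uniformly in $z$. ∎

### A.2 Operators at a Fixed Point

At a fixed point, $T_\#\mu=\mu$ and $A=DT$. On $L^2(\mu)$, define
$$Mu=A^\top(u\circ T),\qquad Ku(z)=\int B(z',z)^\top u(Tz')\,d\mu(z'),\qquad X=\mathrm{Id}-M-K .$$
Then $\|M\|\le a$ and $M^nu=(DT^n)^\top(u\circ T^n)$. The operator $K$ is Hilbert–Schmidt, and $\|Ku\|_\infty\le a\|u\|_1$.

Since $M\nabla\varphi=\nabla(\varphi\circ T)$, the operator $M$ preserves $\mathcal T_\mu$. The rows of $B(z',\cdot)$ lie in $\mathcal T_\mu$, so by Fubini's theorem $Ku$ is orthogonal to $\mathcal T_\mu^\perp$. Together with (1), this gives
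$$K\,L^2(\mu)\subset\mathcal T_\mu,\qquad(\mathrm{Id}-D_\mu F)^*=X|_{\mathcal T_\mu}.\tag{4}$$

Because $\mu(\{Tz\})\ge\mu(\{z\})$, the orbit of an atom $z$ is finite and ends in a cycle $O$. The sets $O\subset T^{-j}O$ have equal mass. Hence $z\in O$, and $T^{-1}O=O$ up to a null set. So $T$ permutes the atoms in finite cycles and preserves the non-atomic part of $\mu$. Consequently $M$ preserves $L^2_{\rm c}$, $H$, and the finite-dimensional space of fields on each cycle.

## B PROOFS

### B.1 Differentiability of Layers

*Proof of Proposition 2.* Integrating the derivative in Definition 1 along segments gives
$$W_2\big(F_\theta(\nu),F_{\theta'}(\nu')\big)\le a|\theta-\theta'|+2aW_2(\nu,\nu').$$
So $F$ preserves absolute continuity of curves $(\theta_t,\mu_t)$. Let $\varphi\in C_c^\infty$. By this bound and (3), at almost every $t$ we may differentiate $\int\varphi\,dF_{\theta_t}(\mu_t)$ along $s\mapsto(\theta_t+s\dot\theta_t,(\mathrm{Id}+sv_t)_\#\mu_t)$ instead. Dominated convergence gives the derivative
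$$\Big\langle\nabla\varphi\circ f(\theta_t,\cdot,\mu_t),\ Av_t+\int B(\cdot,z')v_t(z')\,d\mu_t(z')+C\dot\theta_t\Big\rangle_{\mu_t}.$$
By (1), this is the pairing of $\nabla\varphi$ with the tangent field $D_\mu F\,v_t+D_\theta F\,\dot\theta_t$. That field is therefore the velocity of the image curve. ∎

*Proof of Proposition 8.* Under the stated restrictions, the arguments of each $k$ and $\phi$ remain in compact subsets of their domains. After multiplying by cutoffs, we may assume $k,\phi\in C_c^\infty$. Each block is then regular with linear modulus, and $B=\partial_3\phi\,\partial_{z'}k$.

It remains to treat $g_2\diamond g_1$. The curve $t\mapsto g_1(\theta+te,Z+tV,\mathrm{Law}(Z+tV))$ is differentiable in $L^2$ by dominated convergence. Since $g_2$ is Lipschitz, we may replace this curve by its tangent line. Evaluating $A_2,B_2,C_2$ at the images under $g_1$, we obtain
$$A=A_2A_1,\qquad C(z)=C_2(z)+A_2(z)C_1(z)+\int B_2(z,x)C_1(x)\,d\mu(x),$$
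$$B(z,z')=A_2(z)B_1(z,z')+B_2(z,z')A_1(z')+\int B_2(z,x)B_1(x,z')\,d\mu(x).$$
These are bounded and Lipschitz, and the rows of each term of $B$ are gradients in $z'$. ∎

### B.2 Implicit Gradient

**Lemma B.1.** *Let $\theta_k=\theta_0+t_ke_k$ with $0<t_k\to0$ and $e_k\to e$. Suppose that $\limsup W_2(\nu_k,\mu)/t_k\le c<\infty$ and $W_1(\nu_k,F_{\theta_k}(\nu_k))=o(t_k)$. Then some $v\in\mathcal T_\mu$ with $\|v\|_2\le c$ solves $(\mathrm{Id}-D_\mu F)v=D_\theta F\,e$. Along a subsequence, every $J$ differentiable at $(\theta_0,\mu)$ satisfies*
$$t_k^{-1}\big(J(\theta_k,\nu_k)-J(\theta_0,\mu)\big)\to\partial_\theta J\,e+\langle\nabla_WJ,v\rangle_\mu .$$

*Proof.* Let $(Z,Z+t_kV_k)$ be an optimal coupling of $\mu$ and $\nu_k$. Let $v_k$ be the projection of $z\mapsto\mathbb E[V_k\mid Z=z]$ onto $\mathcal T_\mu$. Along a subsequence, $v_k$ converges weakly to some $v$ with $\|v\|_2\le c$. The claim about $J$ follows from the definition of differentiability.

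Fix $\varphi\in C_c^\infty$. For $s\in[0,1]$, put $Z^s=Z+st_kV_k$, $\theta^s=\theta_0+st_ke_k$, and
$$\psi_k(s)=\mathbb E\big[\varphi(Z^s)-\varphi\big(f(\theta^s,Z^s,\mathrm{Law}\,Z^s)\big)\big].$$
Then $\psi_k(0)=0$ and $\psi_k(1)=o(t_k)$. With tildes denoting an independent copy,
$$t_k^{-1}\psi_k'(s)=\mathbb E\langle\nabla\varphi(Z^s),V_k\rangle-\mathbb E\langle\nabla\varphi(f),AV_k+B\tilde V_k+Ce_k\rangle .$$
The coefficients of $V_k,\tilde V_k,e_k$ are bounded, uniformly continuous functions of $(\theta^s,Z^s,\tilde Z^s,\mathrm{Law}\,Z^s)$. They differ from their values at $s=0$ by $o(1)$ in $L^2$, uniformly in $s$. By Cauchy–Schwarz, $\psi_k'(s)=\psi_k'(0)+o(t_k)$, so $\psi_k'(0)=o(t_k)$. This says that
$$\langle X\nabla\varphi,v_k\rangle_\mu-\langle\nabla\varphi,D_\theta F\,e_k\rangle_\mu\to0 .$$
Passing to the limit and using (4) proves the equation for $v$. ∎

*Proof of Theorem 6.* Lemma B.1 along rays shows that $D_\theta F$ takes values in the range of $\mathrm{Id}-D_\mu F$. By injectivity, $v$ is uniquely determined by $e$ and is linear in $e$. Every sequence $\theta_k\to\theta_0$ with $\theta_k\ne\theta_0$ has a subsequence whose directions converge. Along a further subsequence, Lemma B.1 shows that the remainder after subtracting (2) is $o(|\theta_k-\theta_0|)$. This proves differentiability. ∎

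### B.3 From Gradient Fields to All Fields

**Lemma B.2.** *Suppose that $\|u\|_2\le\kappa\|Xu\|_2$ on $\mathcal T_\mu$. Put $n_0=\lfloor52\kappa^2\rfloor+1$ and $\kappa_1=2n_0a^{n_0}$. Then $\mu$-almost every periodic point of $T$ is an atom, and*
$$\|u\|_2\le\kappa_1\|u-\lambda Mu\|_2\qquad(u\in L^2_{\rm c},\ |\lambda|=1).\tag{5}$$

*Proof.* **Test fields.** Fix $n\ge1$. Let $E$ be a Borel set such that $E,T^{-1}E,\dots,T^{-(n-1)}E$ are disjoint and $\kappa a\sqrt{n\mu(E)}\le\frac12$. Put $u_t=1_Ee^{it\langle\xi,z\rangle}\xi$ and $y_t=\sum_{j=0}^{n-1}M^ju_t$.

By Lemma A.1(3) and the invariance of $\mathcal T_\mu$, the distance from $y_t$ to $\mathcal T_\mu$ tends to $0$. Moreover, $Xy_t=u_t-M^nu_t-Ky_t$ and $\|Ky_t\|_2\le a\sqrt{n\mu(E)}\,\|y_t\|_2$. We apply the hypothesis and absorb the term $Ky_t$. Since the summands of $y_t$ are carried by disjoint sets,
$$\sum_{j=0}^{n-1}\|M^ju_t\|_2^2\le4\kappa^2\|u_t-M^nu_t\|_2^2+o(1)\qquad(t\to\infty).\tag{6}$$

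**Periodic points.** Suppose that the set $P_n$ of non-atoms of minimal period $n$ has positive mass. Choose $z_0\in P_n$ in the support of $\mu|_{P_n}$. It is a limit of other fixed points of $T^n$, so $1$ is an eigenvalue of $DT^n(z_0)$. Take a unit vector $\xi$ with $DT^n(z_0)^\top\xi=\xi$, and let $E=\{z\in P_n:|z-z_0|<\delta\}$.

For small $\delta$, this set is admissible in (6) and has positive mass. Since $E\subset T^{-n}E$ and these sets have equal mass, $u_t\circ T^n=u_t$ almost everywhere. Thus $\|u_t-M^nu_t\|_2^2\le\varepsilon(\delta)\mu(E)$ for all $t$, where $\varepsilon(\delta)\to0$ as $\delta\to0$. The left side of (6) is at least $\mu(E)$, a contradiction.

**Nonperiodic points.** For $Z\sim\mu$, define the bounded symmetric matrix fields
$$Q_j(z)=\mathbb E\big[DT^j(Z)DT^j(Z)^\top\,\big|\,T^jZ=z\big].$$
They satisfy $\|M^ju\|_2^2=\langle Q_ju,u\rangle_\mu$. A nonperiodic point is not an atom. It therefore has an open neighbourhood $O$ such that $O,\dots,T^{-n}O$ are disjoint and $\kappa a\sqrt{n\mu(O)}\le\frac12$. For Borel $E\subset O$, letting $t\to\infty$ in (6) gives
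$$\int_E\xi^\top\Big(4\kappa^2(I+Q_n)-\sum_{j=0}^{n-1}Q_j\Big)\xi\,d\mu\ge0 .$$
Varying $E$ and taking rational $\xi$, we see that the matrix in parentheses is positive semidefinite almost everywhere on $O$. Countably many such neighbourhoods cover the nonperiodic points, and hence almost all non-atoms. Therefore
$$\sum_{j=0}^{n-1}\|M^ju\|_2^2\le4\kappa^2\big(\|u\|_2^2+\|M^nu\|_2^2\big)\qquad(u\in L^2_{\rm c}).\tag{7}$$

**Lower bound.** Suppose $u\in L^2_{\rm c}$, $\|u\|_2=1$ and $\|u-\lambda Mu\|_2\le1/\kappa_1$. Telescoping gives $\|u-\lambda^jM^ju\|_2\le\frac12$ for $j\le n_0$. Then (7) with $n=n_0$ yields $n_0/4\le13\kappa^2$, contrary to the choice of $n_0$. ∎

### B.4 Invertibility of the Dynamics

**Lemma B.3.** *Under the hypothesis of Theorem 3, $T$ is invertible mod $\mu$, and $X$ is invertible on $L^2(\mu)$ with $\|X^{-1}\|\le\kappa+\kappa_1(1+a\kappa)$.*

*Proof.* If $\mu$ is purely atomic, this follows from Appendix A. Otherwise, let $m$ be its normalized non-atomic part. We regard elements of $L^2_{\rm c}$ as fields defined $m$-almost everywhere. Lemma B.2 applies by (4).

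**Step 1: spectral splitting of $H$.** On $\mathcal T_\mu=L^2_{\rm at}\oplus H$, the operator $\mathrm{Id}-M=X+K$ is a compact perturbation of an invertible operator. It is therefore Fredholm of index zero. On $L^2_{\rm at}$ it is an orthogonal sum of finite square matrices, so its kernel and cokernel there have equal dimension. Its index on $H$ is thus zero. By (5), it is injective on $H$, and so it is invertible on $H$.

By (5) and the method of continuity, $\mathrm{Id}-\lambda M$ is invertible on $H$ for all $|\lambda|=1$. Let $P$ be the Riesz projection of $M|_H$ for the spectrum inside the unit circle. Define real operators on $H$ by
$$\Gamma_n=M^nP\quad(n\ge0),\qquad\Gamma_n=-(M|_{\ker P})^n(\mathrm{Id}-P)\quad(n<0).$$
Their norms decay exponentially in $|n|$, and
$$\Gamma_n-M\Gamma_{n-1}=\delta_{n0}\mathrm{Id},\qquad\Gamma_0\Gamma_{-1}=0 .\tag{8}$$
Constant fields belong to $H$ by Lemma A.1. We may thus define matrix fields by $G_n(z)\xi=(\Gamma_n\xi)(z)$ for $\xi\in\mathbb R^p$. Their $L^2$ norms decay exponentially, and
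$$G_n-A^\top(G_{n-1}\circ T)=\delta_{n0}I .\tag{9}$$

**Step 2: the operators $\Gamma_n$ act along orbits.** Kolmogorov's extension theorem gives a stationary law on $(\mathbb R^p)^{\mathbb Z}$ whose coordinates satisfy $Z_n\sim m$ and $Z_{n+1}=TZ_n$. Let $\sigma$ be the shift. We claim that, for all $u\in H$ and $n\in\mathbb Z$,
$$(\Gamma_nu)(Z_0)=G_n(Z_0)\,u(Z_n)\quad\text{almost surely}.\tag{10}$$

Let $\Delta_n$ be the difference of the two sides. By Cauchy–Schwarz, $\sum_n\mathbb E|\Delta_n|<\infty$. By (8) and (9), $\Delta_n=A(Z_0)^\top(\Delta_{n-1}\circ\sigma)$ for every $n$, including $n=0$. Hence $\Sigma=\sum_n\Delta_n\Delta_n^\top$ converges almost surely and satisfies
$$\Sigma=A(Z_0)^\top(\Sigma\circ\sigma)A(Z_0).$$

Put $\zeta_n=\Delta_n^\top\Sigma^+\Delta_n$, where $\Sigma^+$ is the pseudoinverse. Since $\Delta_n$ lies in the range of $\Sigma$, this is the least $\zeta\ge0$ with $\Delta_n\Delta_n^\top\preceq\zeta\Sigma$. Compose this inequality for $n-1$ with $\sigma$, and multiply by $A(Z_0)^\top$ on the left and $A(Z_0)$ on the right. We obtain $\zeta_n\le\zeta_{n-1}\circ\sigma$, so $\mathbb E\zeta_n$ is nonincreasing in $n$.

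On the other hand, $\sum_n\zeta_n=\operatorname{tr}(\Sigma^+\Sigma)\le p$. A nonnegative, nonincreasing, summable sequence indexed by $\mathbb Z$ vanishes. This proves (10).

**Step 3: $G_{-1}\ne0$ almost everywhere.** Let $S=\{G_{-1}=0\}$. Equations (8) and (10) give $G_0G_{-1}=0$. If $Tz\in S$, then $G_0(z)=I$ by (9), and so $z\in S$. Thus $T^{-1}S\subset S$ up to a null set, and invariance of $m$ gives equality. By (9), $G_n=(DT^n)^\top$ on $S$ for $n\ge0$.

Suppose $m(S)>0$, and let $m'=m(\cdot\mid S)$, an invariant measure. We use the classical argument that contraction and recurrence force periodicity (compare Katok, 1980). By the decay of $G_n$, some iterate $\tilde T=T^k$, $k\ge1$, has $\int\|D\tilde T\|\,dm'<1$. By uniform continuity, $\beta(z)=\sup_{|x-z|\le\delta}\|D\tilde T(x)\|$ has integral less than $1$ for some $\delta>0$.

Birkhoff's theorem and the arithmetic–geometric mean inequality show that $\pi_n=\prod_{j=0}^{n-1}\beta(\tilde T^jz)$ tends to $0$ for $z$ in a set of positive measure. By Poincaré recurrence and Lemma B.2, we can choose such a $z$ that is recurrent for $\tilde T$ and is not periodic.

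Let $O$ be the closed ball about $z$ of radius $\delta'=\delta/\sup_{n\ge0}\pi_n$, where $\pi_0=1$. By induction, $\tilde T^n$ is $\pi_n$-Lipschitz on $O$: the bound at time $n$ places $\tilde T^nO$ within distance $\delta$ of $\tilde T^nz$, which gives the bound at time $n+1$.

Choose $n$ with $\pi_n\le\frac12$ and $|\tilde T^nz-z|\le\delta'/2$. Then $\tilde T^n$ is a contraction of $O$ into itself, so the orbit of $z$ converges to a periodic orbit. Being recurrent, $z$ belongs to that orbit. This contradiction shows that $m(S)=0$.

**Step 4: $T$ is invertible.** For a symmetric matrix $\Xi$, the field $u(z)=\Xi z$ belongs to $H$ by Lemma A.1. Equation (10) gives
$$G_{-1}(Z_0)\,\Xi\,Z_{-1}=(\Gamma_{-1}u)(Z_0).$$
Let $\Xi$ run through a basis of the symmetric matrices. We obtain a linear system for $Z_{-1}$ whose data are Borel functions of $Z_0$. Its solution is unique: $G_{-1}(Z_0)\neq0$, and for $x\ne0$ the vectors $\Xi x$ span $\mathbb R^p$. Hence $Z_{-1}$ is almost surely a Borel function of $Z_0$. This function preserves $m$ and inverts $T$. Since $T$ also permutes the atoms, it is invertible mod $\mu$.

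**Step 5: $X$ is invertible.** For bounded $g\in L^2_{\rm c}$, the series $u=\sum_nG_n\,(g\circ T^n)$ converges in $L^2_{\rm c}$, and (9) gives $u-Mu=g$. So $\mathrm{Id}-M$ has dense range in $L^2_{\rm c}$. By (5), it is invertible there, with inverse of norm at most $\kappa_1$.

Given $g=g_{\rm at}+g_{\rm c}\in L^2(\mu)$, let $u'=(\mathrm{Id}-M)^{-1}g_{\rm c}\in L^2_{\rm c}$. Then $g-Xu'=g_{\rm at}+Ku'$ lies in $\mathcal T_\mu$. It therefore equals $Xu''$ for some $u''\in\mathcal T_\mu$ with $\|u''\|_2\le\kappa(1+a\kappa_1)\|g\|_2$. Thus $X(u'+u'')=g$, with the asserted bound.

Finally, suppose $Xu=0$. Then $(\mathrm{Id}-M)u=Ku\in\mathcal T_\mu$, so $(\mathrm{Id}-M)u_{\rm c}\in H$. Since $\mathrm{Id}-M$ maps $H$ onto $H$ and is injective on $L^2_{\rm c}$, we have $u_{\rm c}\in H$. Hence $u\in\mathcal T_\mu$, and $u=0$. ∎

### B.5 From Mean Square to Uniform Bounds

The next lemma uses exponential weights in the manner of Combes and Thomas (1973).

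**Lemma B.4.** *Let $T$ be invertible mod $\mu$, and let $Y=Y_0+Y_1$ be a linear operator on $L^2(\mu)$. Suppose that, for some $\alpha,k>0$ and $\beta\ge0$:*

- *$Y_0v=\sum_{j=-1}^1R_j\,(v\circ T^j)$, with bounded matrix fields satisfying $\|R_{-1}\|_\infty+\|R_1\|_\infty\le\alpha$;*
- *$\|Y_1v\|_\infty\le\beta\|v\|_1$ and $\|v\|_2\le k\|Yv\|_2$ for all $v\in L^2(\mu)$.*

*Then every $v\in L^2(\mu)$ satisfies $\|v\|_\infty\le2k(1+2\beta k)(1+2\alpha k)^{1/2}\|Yv\|_\infty$.*

*Proof.* We may assume $\|Yv\|_\infty=1$. Then $\|v\|_2\le k$ and $\|Y_0v\|_\infty\le1+\beta k$. For a Borel set $E$, put
$$q=1+\frac1{2\alpha k},\qquad\chi=\Big(\sum_{n\in\mathbb Z}q^{-2|n|}\,1_E\circ T^n\Big)^{1/2}.$$
This function is bounded and satisfies $\chi\ge1_E$. Moreover,
$$\|\chi\|_2^2=\frac{q^2+1}{q^2-1}\mu(E)\le(1+2\alpha k)\mu(E),\qquad|\chi\circ T^{\pm1}-\chi|\le(q-1)\,\chi\circ T^{\pm1}.$$
Now
$$Y(\chi v)=\chi Y_0v+\sum_{j=\pm1}(\chi\circ T^j-\chi)R_j\,(v\circ T^j)+Y_1(\chi v).$$
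The three terms have $L^2$ norms at most $(1+\beta k)\|\chi\|_2$, $\|\chi v\|_2/(2k)$ and $\beta k\|\chi\|_2$, the last by Cauchy–Schwarz. Applying the lower bound for $Y$ to $\chi v$ gives $\|\chi v\|_2\le2k(1+2\beta k)\|\chi\|_2$. Therefore
$$\int_E|v|^2d\mu\le4k^2(1+2\beta k)^2(1+2\alpha k)\,\mu(E).$$
Since $E$ is arbitrary, the claim follows. ∎

*Proof of Proposition 4.* Item 1 is part of Lemma B.3. The operator in item 2 is $X^*$. Its inverse on $L^2(\mu)$ has norm at most
$$\kappa_2=\begin{cases}\kappa&\text{if }\mathcal T_\mu=L^2(\mu),\\ \kappa+\kappa_1(1+a\kappa)&\text{otherwise.}\end{cases}$$
Lemma B.4 with $\alpha=\beta=a$ shows that $X^*$ is invertible on $L^\infty(\mu)$, with inverse of norm at most
$$\Lambda=2\kappa_2(1+2a\kappa_2)^{3/2}.\tag{11}$$

For item 3, suppose that $\mu$ has no atoms and $\mathrm{Var}_\mu\varphi\le c\|\nabla\varphi\|_2^2$ for all Lipschitz $\varphi\in C^1$. Then $\nabla\varphi\mapsto\varphi-\int\varphi\,d\mu$ extends to a nonzero bounded operator $\mathcal I$ on $H=\mathcal T_\mu$, and $\mathcal IMu=(\mathcal Iu)\circ T$. By (8), $\|\mathcal I\Gamma_nu\|_2$ is constant for $n\ge0$ and constant for $n<0$. It tends to $0$ in both directions, so it vanishes. Then (8) at $n=0$ gives $\mathcal I=0$, a contradiction. ∎

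### B.6 Branches of Fixed Points

**Theorem 3 (with constants).** *Let $\Lambda$ be given by (11). Choose $s>0$ with $4\Lambda\omega(4s)\le1$, and put $r=s/(2a\Lambda)$. For $\theta\in\Theta$ with $|\theta-\theta_0|<r$, the equation*
$$Tz+v(Tz)=f\big(\theta,z+v(z),(\mathrm{Id}+v)_\#\mu\big)\quad\text{for }\mu\text{-almost every }z\tag{12}$$
*has exactly one solution $v_\theta$ with $\|v_\theta\|_\infty\le s$. These solutions form a $C^1$ branch with the properties stated in Section 3.2.*

*Proof.* Since $T$ preserves $\mu$, taking the laws of both sides of (12) shows that $(\mathrm{Id}+v)_\#\mu$ is a fixed point of $F_\theta$. Equation (12) is equivalent to $\Psi(\theta,v)=0$, where
$$\Psi(\theta,v)=v-\big[f(\theta,\mathrm{Id}+v,(\mathrm{Id}+v)_\#\mu)-T\big]\circ T^{-1}.$$
As $f$ is Lipschitz, $\Psi$ maps $\Theta\times L^\infty(\mu)$ into $L^\infty(\mu)$, and $\|\Psi(\theta,0)\|_\infty\le a|\theta-\theta_0|$.

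Changing $(\theta,v)$ to $(\theta',v')$ moves the arguments of $A,B,C$ by at most $|\theta-\theta'|+3\|v-v'\|_\infty$. By uniform continuity and integration along segments, $\Psi$ is $C^1$, with derivative
$$(e,x)\mapsto x-\Big[Ax+\int B(\cdot,z')x(z')\,d\mu(z')+Ce\Big]\circ T^{-1}.$$
Here the coefficients are evaluated at $\theta$, the displaced particles and $(\mathrm{Id}+v)_\#\mu$. In particular, $\partial_v\Psi(\theta_0,0)=X^*$.

Since $\|D_\mu F\|\le2a$, we have $2a\Lambda\ge4a\kappa\ge4a/(1+2a)\ge1$, so $r\le s$. For $|\theta-\theta_0|<r$ and $\|v\|_\infty\le s$, it follows that
$$\|\partial_v\Psi(\theta,v)-X^*\|\le2\omega(4s)\le\frac1{2\Lambda},\tag{13}$$
as operators on either $L^\infty(\mu)$ or $L^2(\mu)$.

Thus $v\mapsto v-(X^*)^{-1}\Psi(\theta,v)$ is $\frac12$-Lipschitz on the ball $\|v\|_\infty\le s$, and it moves $0$ by less than $a\Lambda r=s/2$. It has a unique fixed point $v_\theta$, which lies in the interior of the ball, and $v_{\theta_0}=0$. By (13), $\partial_v\Psi(\theta,v_\theta)$ is invertible on $L^\infty(\mu)$, with inverse of norm at most $2\Lambda$. The implicit function theorem in Banach spaces shows that $v_\theta$ is $C^1$, with
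$$\partial_\theta v_\theta=-(\partial_v\Psi)^{-1}\partial_\theta\Psi,\qquad\|\partial_\theta v_\theta\|\le2a\Lambda .$$

The map $\theta\mapsto\mu_\theta$ is therefore Lipschitz for $W_2$. Differentiating $\int\varphi(z+v_\theta(z))\,d\mu(z)$ along curves shows that it is differentiable in the sense of Lessel and Schick, with differential $\Pi_{\mathrm{Id}+v_\theta}\partial_\theta v_\theta$.

Using the couplings $(Z+v_\theta(Z),Z+v_{\theta'}(Z))$ with $Z\sim\mu$, we see that $J(\theta,\mu_\theta)$ has derivative
$$e\mapsto\partial_\theta J(\theta,\mu_\theta)\,e+\big\langle\nabla_WJ(\theta,\mu_\theta)\circ(\mathrm{Id}+v_\theta),\ \partial_\theta v_\theta\,e\big\rangle_\mu .$$
At $\theta_0$, Theorem 6 identifies this derivative with (2). ∎

*Proof of Corollary 5.* Here $\mathcal T_\mu=L^2(\mu)$ is finite-dimensional, so injectivity implies invertibility, and $\kappa_2=\kappa$. The choice $s=1/(16b\Lambda)$ gives the stated radius.

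Let $X_\theta$ be the operator $X$ at $(\theta,\mu_\theta)$. By (12), the isometry $u\mapsto u\circ(\mathrm{Id}+v_\theta)$ from $L^2(\mu_\theta)$ into $L^2(\mu)$ intertwines $X_\theta$ with $\partial_v\Psi(\theta,v_\theta)^*$. By (13), the latter is bounded below by $1/\kappa-1/(2\Lambda)\ge1/(2\kappa)$. Since $L^2(\mu_\theta)$ is finite-dimensional, $X_\theta$ is invertible with inverse of norm at most $2\kappa$. Now apply (4) and Theorem 6 at $(\theta,\mu_\theta)$. ∎

*Proof of Theorem 7.* Here $K=0$ and $X=\mathrm{Id}-M$.

(a) ⇒ (b). By (4) and the open mapping theorem, $X$ is bounded below on $\mathcal T_\mu$, and in particular on $L^2_{\rm at}$. By Lemma B.2, it is bounded below on $L^2_{\rm c}$. Both summands are invariant, so $Y=X^*X$ is invertible on $L^2(\mu)$.

This operator has the form required in Lemma B.4, with $Y_1=0$. Hence $\mathcal R=XY^{-1}$ is a right inverse of $X^*$ that is bounded on both $L^2(\mu)$ and $L^\infty(\mu)$. Define $\Psi$ as above, using $\tilde f$. The derivative of $g\mapsto\Psi(\theta_0,\mathcal Rg)$ at $0$ is the identity. The implicit function theorem in $L^\infty(\mu)$ gives a $C^1$ branch $v_\theta=\mathcal Rg_\theta$, with
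$$\partial_\theta v_{\theta_0}e=\mathcal R\big((\partial_\theta\tilde f(\theta_0,\cdot)e)\circ T^{-1}\big).$$
So (b) holds with $c=\|\mathcal R\|_{L^2\to L^2}$.

(b) ⇒ (c). Apply (b) to $T+tg$, where $t$ is the first coordinate of $\theta-\theta_0$ and $\theta$ ranges over a small ball. Then use $W_2(\mu_\theta,\mu)\le\|v_\theta\|_2$.

(c) ⇒ (a). Lemma B.1 gives $v\in\mathcal T_\mu$ with $\|v\|_2\le c\|g\|_2$ and $(\mathrm{Id}-D_\mu F)v=\Pi_Tg$. For $u\in\mathcal T_\mu$, it follows that
$$\langle g,u\circ T\rangle_\mu=\langle v,Xu\rangle_\mu\le c\|g\|_2\|Xu\|_2 .$$
The fields $g$ are dense in $L^2(\mu)$, so $\|u\|_2=\|u\circ T\|_2\le c\|Xu\|_2$. The adjoint of $\mathrm{Id}-D_\mu F$ is thus bounded below, which proves (a). ∎
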